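# A SHORT PROOF OF THE VARIANCE BOUND FOR HIGHER ORDER SCRAMBLED NETS

Claude

*Autonomous unpublished manuscript*

We consider the estimate of $\int_{[0,1]^s}f(\mathbf x)\,d\mathbf x$ obtained by applying Owen's scrambling to a $(t,m,ds)$-net with $N=b^m$ points, interlacing the digits of $d$ coordinates at a time, and averaging $f$. Dick showed that, for digital nets with bounded $t$, the root mean square error is $\mathcal O(N^{-\min(\alpha,d)-1/2+\varepsilon})$ if $f$ has square integrable mixed derivatives up to order $\alpha$ in each variable.

We give a short, self-contained proof. The variance is bounded by conditioning on all permutations but one, and smoothness enters through an induction which exchanges one digit for one derivative. No Walsh functions or dual nets are used. The base need not be prime, and the net need not be digital.

With one further lemma, the proof covers square integrable functions of bounded variation of order $\alpha$ in Dick's sense. This version of the theorem was stated in 2011 and withdrawn in a 2026 erratum. Under either hypothesis, our power of $\log N$ is smaller than the one stated in 2011.

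*MSC2020 subject classifications.* Primary 65C05; secondary 65D32.

*Key words and phrases.* Digit interlacing, randomized quasi-Monte Carlo, scrambled nets.

## 1. Introduction

This paper concerns the rate at which randomized quasi-Monte Carlo estimates of $I(f)=\int_{[0,1]^s}f(\mathbf x)\,d\mathbf x$ converge when $f$ is smooth.

With $N$ independent uniform points, the root mean square error (RMSE) has order $N^{-1/2}$. Owen's scrambled nets [9–11] reduce it to $\mathcal O(N^{-3/2+\varepsilon})$ for sufficiently regular integrands. Dick [2] combined scrambling with the digit interlacing of [1] and obtained $\mathcal O(N^{-\alpha-1/2+\varepsilon})$ for integrands with square integrable mixed derivatives up to order $\alpha$ in each variable. The exponent $\alpha+1/2$ is optimal for this class; see [8].

The main result of [2], its Theorem 10, is formulated with a variation $V_\alpha(f)$ built from finite differences, which is identified there with a Sobolev norm for smooth $f$. Dick's erratum [3] shows that the two quantities differ, and that the proof uses differences which the definition of $V_\alpha$ does not admit. It also notes that the original proof does not yield the stated logarithmic factor when the interlacing factor exceeds $\alpha$. The erratum proves the theorem for the Sobolev norm, with a corrected logarithmic factor, and withdraws it for the variation. Here we prove both versions.

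### 1.1. The algorithm and the result

Fix a base $b\ge2$ and $d\in\mathbb N$. For numbers $x_h=\sum_{a\ge1}\xi_{h,a}b^{-a}$ in $[0,1)$, put
$$
\mathcal D_d(x_1,\dots,x_d)=\sum_{a\ge1}\sum_{h=1}^d\xi_{h,a}\,b^{-(a-1)d-h}.
$$
Applied to consecutive groups of $d$ coordinates, $\mathcal D_d$ maps $[0,1)^{ds}$ into $[0,1)^s$. Given a $(t,m,ds)$-net $\mathbf x_0,\dots,\mathbf x_{N-1}$ with $N=b^m$, and Owen's random scrambling $\boldsymbol\Pi$, the estimator is
$$
\widehat I(f)=\frac1N\sum_{n=0}^{N-1}f(\mathbf y_n),\qquad \mathbf y_n=\mathcal D_d(\boldsymbol\Pi(\mathbf x_n)).\tag{1.1}
$$
Throughout, $\alpha\in\mathbb N$ and
$$
M=m-t,\qquad \rho=\min(\alpha,d),\qquad
\kappa=\begin{cases}ds-1,& d\le\alpha,\\ s-1,& d>\alpha.\end{cases}\tag{1.2}
$$

Theorem 5 shows that, for square integrable $f$,
$$
\operatorname{Var}[\widehat I(f)]\le C\,V_\alpha(f)^2\,(M+1)^{\kappa}\,b^{-(2\rho+1)M},
$$
where $C$ depends only on $\alpha,b,d,s$. For $f$ in the mixed Sobolev space of order $\alpha$, the same bound holds with the Sobolev norm in place of $V_\alpha(f)$.

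Theorem 10 of [2] has the factor $M^{\rho s+s}$ in place of $(M+1)^\kappa$. Since $\kappa<\rho s+s$, that theorem follows for all $M\ge1$ once two misprints in its display are repaired: the variation must be squared, and the exponent of $b$ has the wrong sign. For $M=0$ the printed bound is zero and cannot hold in general.

### 1.2. Earlier proofs

The proofs in [2, 3] compute the covariances of scrambled Walsh functions and derive an exact variance formula. They bound its gain coefficients by counting results for dual nets from [4]. They then write each block of Walsh coefficients through integrals over interlaced cells, turn these integrals into mixed finite differences, and estimate the differences.

We keep the orthogonal decomposition behind these proofs. It is Owen's multiresolution [10], carried through the interlacing as in [2]. The use of the $\rho$ deepest levels in each coordinate also comes from [2]. What we replace are the two main estimates.

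- Lemma 2 needs no covariance formula. Most covariances vanish because one factor has mean zero with respect to a permutation which the other factor does not involve. Cauchy–Schwarz suffices for the rest. Up to its constant, the resulting inequality also follows from known bounds on gain coefficients [12]; see [6, 13] for refinements.
- Lemma 3 needs no formula for a block. It bounds a product of commuting projections, one for each digit, by removing one factor at a time.

These projections are those of the Hoeffding decomposition [5, 7], applied to digits. The closest precursor of Lemma 3 is the work of Yoshiki [14], who bounds individual Walsh coefficients in base $2$ by differences in single digits. The observation that such differences commute with differentiation on small intervals appears in his proof of [14, Lemma 3.9]. We use it in $L_2$, where it controls a whole block at once.

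Section 2 fixes notation, Section 3 contains the proof, and Section 4 adds some remarks. The Appendix treats the variation and is not needed for the Sobolev version.

## 2. Background and notation

Functions are real valued, and $\|\cdot\|$ is the norm of $L_2([0,1]^s)$. We use base $b$ expansions that do not end in an infinite string of digits $b-1$. For $u\subseteq\{1,\dots,s\}$, the marginal $f_u$ is obtained from $f$ by integrating out the variables not in $u$. The letter $C$ denotes constants depending only on $\alpha,b,d,s$.

### 2.1. Nets

We index the coordinates of $[0,1)^{ds}$ by pairs $j=(i,h)$ with $1\le i\le s$ and $1\le h\le d$, in lexicographic order. An *elementary interval of shape* $\mathbf l\in\mathbb N_0^{ds}$ is a box $\prod_j[c_jb^{-l_j},(c_j+1)b^{-l_j})$ with integers $0\le c_j<b^{l_j}$. Its volume is $b^{-|\mathbf l|}$, where $|\mathbf l|=\sum_jl_j$.

**Definition 1.** Let $0\le t\le m$. A family of $b^m$ points in $[0,1)^{ds}$ is a *$(t,m,ds)$-net in base $b$* if each elementary interval of volume $b^{t-m}$ contains exactly $b^t$ of them.

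By subdividing or enlarging it, we see that an elementary interval of volume $b^{-k}$ contains exactly $b^{m-k}$ points of the net if $k\le M$, and at most $b^t$ points if $k\ge M$.

### 2.2. Scrambling

The *position* $(i,p)$ refers to the $p$th digit of the $i$th coordinate of a point in $[0,1)^s$. Interlacing sends digit $a$ of coordinate $j=(i,h)$ to the position
$$
[j,a]:=\bigl(i,(a-1)d+h\bigr).
$$
We call the sequence $[j,1],[j,2],\dots$ *strand* $j$. The $ds$ strands partition the set of positions.

Owen's scrambling uses independent, uniformly distributed permutations $\pi_{j,\sigma}$ of $\{0,\dots,b-1\}$, one for each $j$ and each finite, possibly empty, digit string $\sigma$. If coordinate $j$ of $\mathbf x_n$ has digits $\xi_1,\xi_2,\dots$, then the digit of $\mathbf y_n$ at position $[j,a]$ is
$$
\pi_{j,(\xi_1,\dots,\xi_{a-1})}(\xi_a).\tag{2.1}
$$
Which permutation is used depends only on the unscrambled point.

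For fixed $n$, different positions use different permutations, so the digits (2.1) are independent and uniform. In particular, they almost surely obey our convention on expansions. Thus $\mathbf y_n$ is uniform on $[0,1)^s$, and for $f\in L_2$,
$$
\mathbb E[\widehat I(f)]=I(f),\qquad \mathbb E[\widehat I(f)^2]\le\|f\|^2.\tag{2.2}
$$

### 2.3. Averaging over digits

Under Lebesgue measure, the digits of a point are independent and uniform. For a set $R$ of positions, let $A_R$ be the operator which averages a function over the digits in $R$ and keeps the others fixed. The $A_R$ are orthogonal projections on $L_2$, and $A_RA_{R'}=A_{R\cup R'}$. For a finite set $S$ of positions, put
$$
D_S=\prod_{e\in S}(\mathrm{Id}-A_{\{e\}}).
$$

Let $P_{j,a}$ average over all digits of strand $j$ after the first $a$. Define
$$
Q_{j,0}=P_{j,0},\qquad Q_{j,a}=P_{j,a}-P_{j,a-1}=D_{\{[j,a]\}}P_{j,a}\quad(a\ge1),\qquad Q_{\mathbf l}=\prod_jQ_{j,l_j}.\tag{2.3}
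$$
All these operators are commuting orthogonal projections. For each $j$, the $P_{j,a}$ increase to the identity as $a\to\infty$, because functions of finitely many digits are dense in $L_2$. Hence
$$
f=\sum_{\mathbf l\in\mathbb N_0^{ds}}Q_{\mathbf l}f
$$
is an orthogonal expansion, with $Q_{\mathbf 0}f=I(f)$. We call $l_j$ the *level* of strand $j$. Two properties can be read from (2.3).

(a) $Q_{\mathbf l}f$ depends only on the first $l_j$ digits of each strand $j$.

(b) If $l_j\ge1$, the average of $Q_{\mathbf l}f$ over the digit at $[j,l_j]$ is zero.

## 3. Variance of the estimator

Our first estimate uses no smoothness.

**Lemma 2.** *For every $(t,m,ds)$-net in base $b$ and every $f\in L_2([0,1]^s)$,*
$$
\operatorname{Var}[\widehat I(f)]\le b^{ds-1-M}\sum_{|\mathbf l|>M}\|Q_{\mathbf l}f\|^2.
$$

*Proof.* Let $0<|\mathbf l|\le M$. The elementary intervals of shape $\mathbf l$ contain equally many points of the net, and scrambling permutes these intervals. So all patterns of the $|\mathbf l|$ digits in (a) occur equally often among the $\mathbf y_n$, and $\widehat I(Q_{\mathbf l}f)=I(Q_{\mathbf l}f)=0$. By (2.2), we therefore have, in mean square,
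$$
\widehat I(f)-I(f)=\sum_{|\mathbf l|>M}\widehat I(Q_{\mathbf l}f).\tag{3.1}
$$

Write $X_{n,\mathbf l}=(Q_{\mathbf l}f)(\mathbf y_n)$. Suppose that $l_j\ge1$, and let $\pi$ be the permutation which produces the digit of $\mathbf y_n$ at $[j,l_j]$. Given all other permutations, this digit is uniform and the other digits of $\mathbf y_n$ are fixed. By (b), the conditional mean of $X_{n,\mathbf l}$ is zero. Consequently,
$$
\mathbb E[X_{n,\mathbf l}X_{n',\mathbf l'}]=0\quad\text{whenever $X_{n',\mathbf l'}$ does not depend on $\pi$.}\tag{3.2}
$$

By (a), this applies if $l'_j<l_j$. Exchanging the two factors if necessary, we see that the terms of (3.1) are uncorrelated.

By (2.1), it also applies if the $j$th coordinates of $\mathbf x_n$ and $\mathbf x_{n'}$ differ in one of their first $l_j-1$ digits. Thus $\mathbb E[X_{n,\mathbf l}X_{n',\mathbf l}]=0$ unless $\mathbf x_n$ and $\mathbf x_{n'}$ lie in the same elementary interval of shape $(\max(l_j-1,0))_j$. For $|\mathbf l|>M$, such an interval has volume at most $b^{ds-1-M}$, so it contains at most $b^{t+ds-1}$ points. At most $Nb^{t+ds-1}$ pairs $(n,n')$ remain, and each contributes at most $\|Q_{\mathbf l}f\|^2$ by Cauchy–Schwarz. Hence
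$$
\mathbb E[\widehat I(Q_{\mathbf l}f)^2]\le N^{-1}b^{t+ds-1}\|Q_{\mathbf l}f\|^2.
$$
Summing over $|\mathbf l|>M$ proves the lemma. $\square$

### 3.1. Smoothness

Let $\mathcal H_\alpha$ be the space of functions whose weak derivatives $\partial^{\boldsymbol\nu}f$ lie in $L_2$ for all $\boldsymbol\nu\in\{0,\dots,\alpha\}^s$. We use the Sobolev norm of [2, 3],
$$
\|f\|_\alpha^2=I(f)^2+\sum_{\emptyset\ne u\subseteq\{1,\dots,s\}}\ \sum_{\boldsymbol\nu\in\{1,\dots,\alpha\}^u}\|\partial^{\boldsymbol\nu}f_u\|^2.
$$
For a finite set $S$ of positions, let $\nu_i(S)$ be the number of its positions in coordinate $i$, and put
$$
u(S)=\{i:\nu_i(S)>0\},\qquad w(S)=\prod_{(i,p)\in S}b^{1-p}.
$$

**Lemma 3.** *If $\partial^{\boldsymbol\nu}g\in L_2$ for all $\boldsymbol\nu\le\boldsymbol\nu(S)$, then*
$$
\|D_Sg\|\le w(S)\,\|\partial^{\boldsymbol\nu(S)}g\|.
$$

*Proof.* The case $S=\emptyset$ is trivial. Otherwise, choose $(i,p)\in S$ with $p$ maximal, and let $S'=S\setminus\{(i,p)\}$. By induction on $|S|$, it suffices to prove
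$$
\|D_Sg\|\le b^{1-p}\|D_{S'}\partial_ig\|.\tag{3.3}
$$

Take a version of $g$ that is absolutely continuous on almost every line parallel to the $i$th axis. Fix the other coordinates, outside a null set, and let $x_i$ range over an interval $L=[cb^{1-p},(c+1)b^{1-p})\subseteq[0,1)$ with $c$ an integer. The digits at the positions in $S'$ are then constant, so overwriting some of them with given values is a fixed translation. On $L$, the function $\varphi=D_{S'}g$ is therefore a fixed linear combination of translates of $g$. It is absolutely continuous there, and $\partial_i\varphi=D_{S'}\partial_ig$.

Changing the digit at $(i,p)$ keeps $x_i$ in $L$. Hence, on $L$,
$$
|D_Sg|=|\varphi-A_{\{(i,p)\}}\varphi|\le\int_L|D_{S'}\partial_ig|\,dx_i.
$$
By Cauchy–Schwarz,
$$
\int_L|D_Sg|^2\,dx_i\le b^{2(1-p)}\int_L|D_{S'}\partial_ig|^2\,dx_i.
$$
Summing over $L$ and integrating over the other coordinates gives (3.3). $\square$

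The rest of the proof uses smoothness only through the quantity
$$
W_\alpha(f)=\sup_S\frac{\|D_Sf_{u(S)}\|}{w(S)},
$$
where $S$ ranges over the nonempty sets with at most $\alpha$ positions in each coordinate. Lemma 3, applied to the marginals of $f$, gives
$$
W_\alpha(f)\le\|f\|_\alpha\qquad\text{for }f\in\mathcal H_\alpha.\tag{3.4}
$$
The variation of [2] controls the same quantity. Its definition and the proof of the next lemma are in the Appendix.

**Lemma 4.** *If $f\in L_2([0,1]^s)$ and $V_\alpha(f)<\infty$, then $W_\alpha(f)\le b^{\alpha s/2}V_\alpha(f)$.*

### 3.2. Convergence rate

It remains to sum the series in Lemma 2.

**Theorem 5.** *Let $b\ge2$ and $\alpha,d,s\ge1$ be integers. Let $\widehat I$ be the estimator (1.1) for any $(t,m,ds)$-net in base $b$, and let $M,\rho,\kappa$ be as in (1.2). For $f\in L_2([0,1]^s)$, the estimator is unbiased and*
$$
\operatorname{Var}[\widehat I(f)]\le C\,W_\alpha(f)^2\,\frac{(M+1)^\kappa}{b^{(2\rho+1)M}},
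$$
*where $C$ depends only on $\alpha,b,d,s$. In this bound, $W_\alpha(f)$ may be replaced by $\|f\|_\alpha$ if $f\in\mathcal H_\alpha$, and by $V_\alpha(f)$ if $V_\alpha(f)<\infty$.*

*Proof.* Let $\mathbf l\ne\mathbf 0$. For each $i$, order the $d$ strands of coordinate $i$ so that their levels are $\lambda_{i,1}\ge\dots\ge\lambda_{i,d}$, and select the first $\rho$. Let $S$ consist of the positions $[j,l_j]$ of the selected strands with $l_j\ge1$.

All levels in the coordinates outside $u(S)$ are zero. So (2.3) gives $Q_{\mathbf l}f=Q_{\mathbf l}D_Sf_{u(S)}$. A position $[j,l_j]=(i,p)$ satisfies $b^{1-p}\le b^{d-dl_j}$, and therefore
$$
\|Q_{\mathbf l}f\|\le W_\alpha(f)\,w(S)\le b^{d\rho s}\,W_\alpha(f)\prod_{i=1}^sb^{-d(\lambda_{i,1}+\dots+\lambda_{i,\rho})}.\tag{3.5}
$$
We claim that, for $k\ge1$,
$$
\sum_{|\mathbf l|=k}\|Q_{\mathbf l}f\|^2\le C\,W_\alpha(f)^2(k+1)^\kappa b^{-2\rho k}.\tag{3.6}
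$$

If $d\le\alpha$, the product in (3.5) equals $b^{-dk}$. At most $(k+1)^{ds-1}$ vectors have $|\mathbf l|=k$, so (3.6) holds.

If $d>\alpha$, put $k_i=\sum_h\lambda_{i,h}$ and $\delta_i=\lambda_{i,1}-\lambda_{i,d}$. Then
$$
d\sum_{h\le\alpha}\lambda_{i,h}=\alpha k_i+\sum_{h\le\alpha<h'}(\lambda_{i,h}-\lambda_{i,h'})\ge\alpha k_i+\delta_i.
$$
Given $k_i$ and $\delta_i$, there are at most $(2\delta_i+1)^d$ choices for the levels of coordinate $i$, since each lies within $\delta_i$ of $k_i/d$. There are at most $(k+1)^{s-1}$ choices of $(k_1,\dots,k_s)$ with sum $k$. Since $\sum_{\delta\ge0}(2\delta+1)^db^{-2\delta}$ converges, (3.6) holds in this case too.

Now sum (3.6) over $k>M$, using $k+1\le(M+1)(k-M+1)$. This gives
$$
\sum_{|\mathbf l|>M}\|Q_{\mathbf l}f\|^2\le C\,W_\alpha(f)^2(M+1)^\kappa b^{-2\rho M},
$$
and Lemma 2 yields the variance bound. The other assertions follow from (2.2), (3.4) and Lemma 4. $\square$

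## 4. Discussion

For nets with bounded $t$, and under either smoothness hypothesis, Theorem 5 gives an RMSE of
$$
\mathcal O\bigl(N^{-\min(\alpha,d)-1/2}(\log N)^{\kappa/2}\bigr).
$$
We do not claim that the logarithmic exponent is optimal. The variance depends only on the joint laws of the pairs $(\mathbf y_n,\mathbf y_{n'})$, so the theorem also holds for any cheaper randomization with the same pair laws.

The version for the variation is not a special case of the Sobolev version. For $s=\alpha=1$, the indicator function of $[0,1/b)$ has finite variation in the sense defined below, but does not belong to $\mathcal H_1$.

## Appendix: Proof of Lemma 4

We first recall the variation of [2, Section 3.2.2]. It uses interlacing with factor $\alpha$ and does not involve $d$.

Let $\boldsymbol\nu\in\{1,\dots,\alpha\}^s$, and let $T_{i,z}$ shift the $i$th argument of a function by $z$. For nonzero increments $\mathbf z=(z_{i,r})_{1\le i\le s,\,1\le r\le\nu_i}$, define the difference quotient
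$$
g[\mathbf x;\mathbf z]=\Bigl(\prod_{i,r}\frac{T_{i,z_{i,r}}-\mathrm{Id}}{z_{i,r}}\,g\Bigr)(\mathbf x).
$$
Its *nodes* are the points at which it evaluates $g$. The order of the increments within a coordinate is immaterial.

Let $J\subseteq[0,1)^{\alpha s}$ be an elementary interval of shape $\mathbf l=(l_{i,h})\in\mathbb N^{\alpha s}$, and let $J^+$ be the elementary interval of shape $(l_{i,h}-1)$ containing it. Let $\omega(J)$ be the supremum of $|g[\mathbf x;\mathbf z]|$ over $\mathbf x\in\mathcal D_\alpha(J)$ and increments
$$
z_{i,h}=\tau_{i,h}\,b^{-\alpha(l_{i,h}-1)-h},\qquad \tau_{i,h}\in\{\pm1,\dots,\pm(b-1)\},\quad 1\le h\le\nu_i,\tag{A.1}
$$
for which all nodes lie in $\mathcal D_\alpha(J^+)$. In [2] the level in (A.1) is printed as $l_i$. We read it as the level belonging to $(i,h)$, as in [3, Section 4.2]. Set
$$
V_{\boldsymbol\nu}^{(s)}(g)^2=\sup_{\mathcal P}\sum_{J\in\mathcal P}\operatorname{Vol}(\mathcal D_\alpha(J))\,\omega(J)^2,
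$$
where $\mathcal P$ ranges over the partitions of $[0,1)^{\alpha s}$ into such intervals. Finally,
$$
V_\alpha(f)^2=I(f)^2+\sum_{\emptyset\ne u\subseteq\{1,\dots,s\}}\ \sum_{\boldsymbol\nu\in\{1,\dots,\alpha\}^u}V_{\boldsymbol\nu}^{(|u|)}(f_u)^2.
$$

Say that an integer has *class* $h\in\{1,\dots,\alpha\}$ if it is congruent to $h$ modulo $\alpha$. The range of $\mathcal D_\alpha$ omits only the points for which, in some coordinate, the digits at the positions of some class are eventually $b-1$. We discard this null set, which is invariant under changes of finitely many digits. Then $\mathcal D_\alpha(J)$ is exactly a set of points with $|\mathbf l|$ prescribed digits, and its volume is $b^{-|\mathbf l|}$.

The obstruction noted in [3] is that (A.1) requires one increment from each of the classes $1,\dots,\nu_i$, whereas the positions in $S$ are arbitrary. We overcome it by cutting each increment into smaller ones of a suitable class.

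*Proof of Lemma 4.* Fix $S$ as in the definition of $W_\alpha$, and let $g=f_{u(S)}$ and $\boldsymbol\nu=\boldsymbol\nu(S)$. After dropping the unused variables, we may assume that $u(S)=\{1,\dots,s\}$.

*Step 1: choice of the shape.* Fix a coordinate $i$, and let $p_1<\dots<p_{\nu_i}$ be the positions of $S$ in it. For $r=1,\dots,\nu_i$ in turn, let $q_r$ be the least integer $\ge p_r$ whose class lies in $\{1,\dots,\nu_i\}$ and differs from the classes of $q_1,\dots,q_{r-1}$. Each class $h\le\nu_i$ is then used by exactly one $q_r$. Define $l_{i,h}$ by $q_r=\alpha(l_{i,h}-1)+h$, and put $l_{i,h}=1$ for $h>\nu_i$.

For $J$ of this shape, $\mathcal D_\alpha(J^+)$ prescribes digit $v$ of coordinate $i$ exactly when, for some $r$, we have $v<q_r$ and $v\equiv q_r\pmod\alpha$. Every such $v$ satisfies
$$
v\notin[p_{r'},q_{r'}]\qquad\text{for all }r'.\tag{A.2}
$$
For $r'\le r$, this follows from the minimality of $q_{r'}$, because the class of $v$ was available at step $r'$ and $v\ne q_{r'}$. In particular $v<p_r$, which gives (A.2) for $r'>r$.

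*Step 2: subdivision of the increments.* Let $J$ have shape $\mathbf l$, and let $\mathbf x\in\mathcal D_\alpha(J)$. Choose new digits at the positions in $S$, and let $z_{i,r}$ be the change in $x_i$ caused by the new digit at $p_r$. Then $\prod_{i,r}|z_{i,r}|\le w(S)$. Up to sign, $D_Sg(\mathbf x)$ is the average over these choices of $g[\mathbf x;\mathbf z]\prod_{i,r}z_{i,r}$, where a term with a zero increment is read as zero.

For a term with nonzero increments, write $z_{i,r}=n_{i,r}\zeta_{i,r}$ with $n_{i,r}\in\mathbb N$ and $\zeta_{i,r}=\pm b^{-q_r}$. The telescoping identity
$$
\frac{T_{i,n\zeta}-\mathrm{Id}}{n\zeta}=\frac1n\sum_{c=0}^{n-1}T_{i,c\zeta}\,\frac{T_{i,\zeta}-\mathrm{Id}}{\zeta}
$$
expresses $g[\mathbf x;\mathbf z]$ as an average of quotients $g[\mathbf x';\boldsymbol\zeta]$. When ordered by class, the increments $\boldsymbol\zeta$ have the form (A.1).

*Step 3: the new nodes lie in $\mathcal D_\alpha(J^+)$.* The $i$th coordinate of such a node is $x_i+\sum_r\theta_r$, where $\theta_r$ is a multiple of $b^{-q_r}$ between $0$ and $z_{i,r}$. For any set $G$ of indices, $x_i+\sum_{r\in G}\theta_r$ lies in the convex hull of the numbers
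$$
x_i+\sum_{r\in U}z_{i,r},\qquad U\subseteq G.
$$
These numbers arise from $x_i$ by overwriting digits at positions $p_r$ with $r\in G$. Taking all indices shows that the node lies in the unit cube.

Now let $v$ be a prescribed position, and take $G=\{r:p_r>v\}$. The numbers above all share their first $v$ digits with $x_i$, and hence so does $x_i+\sum_{r\in G}\theta_r$. For $r\notin G$, (A.2) gives $q_r<v$. The remaining $\theta_r$ are thus multiples of $b^{1-v}$, and adding them does not change digit $v$. So every node lies in $\mathcal D_\alpha(J^+)$.

In particular, each $\mathbf x'$ lies in $\mathcal D_\alpha(J')$ for one of the $b^{\alpha s}$ intervals $J'\subseteq J^+$ of shape $\mathbf l$, and $|g[\mathbf x';\boldsymbol\zeta]|\le\omega(J')$. Step 2 now gives
$$
|D_Sg(\mathbf x)|^2\le w(S)^2\sum_{J'\subseteq J^+}\omega(J')^2\qquad\text{for }\mathbf x\in\mathcal D_\alpha(J).
$$
Integrating and summing over all $J$ of shape $\mathbf l$, we obtain
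$$
\|D_Sg\|^2\le b^{\alpha s}w(S)^2\,V_{\boldsymbol\nu}^{(s)}(g)^2\le b^{\alpha s}w(S)^2\,V_\alpha(f)^2.\qquad\square
$$
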